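\documentclass[onecolumn, draftclsnofoot]{IEEEtran}

\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A short proof for single machine slack due-window assignment with linearly deteriorating jobs and a deteriorating maintenance activity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
B.~Cheng and L.~Cheng proposed an $O(n^2\log n)$ algorithm for sequencing $n$ linearly deteriorating jobs on one machine, placing at most one deteriorating maintenance activity, and assigning slack due-windows. We give a short, self-contained proof that this problem can be solved within that time, for non-negative deterioration factors, non-negative flow allowances (which may coincide) and arbitrary positive unit costs. The cost is written as an integral over time and minimized pointwise. This replaces the structural lemmas, the perturbation argument and the three cases for the location of the maintenance. The resulting algorithm is theirs with two boundary cases corrected, and a three-job instance shows that a correction is necessary. The running time can also be lowered to $O(n^2)$.
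\end{abstract}

\section{Introduction}
\label{sec1}

A supplier who quotes delivery intervals pays for missing them, and also for quoting intervals that are late or wide. Due-window assignment models balance these costs. For a common due-date, Panwalkar, Smith and Seidmann \cite{pss} reduced the problem to matching jobs with positional weights. Liman, Panwalkar and Thongmee \cite{lpt} did the same for a common due-window, where each weight is a minimum of three terms. Mosheiov and Oron \cite{mo} treated slack due-windows, also known as common flow allowances.

Later work added maintenance and variable processing times. Mor and Mosheiov \cite{mm} combined slack due-windows with a rate-modifying activity; see also the note \cite{cjg}. T.~C.~E.~Cheng, Yang and Yang \cite{cyy} combined a common due-window with linearly deteriorating jobs and a deteriorating maintenance activity. Rustogi and Strusevich \cite{rs} reduced makespan problems with linear deterioration and maintenance to assignment problems with product matrices.

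The closest work is that of B.~Cheng and L.~Cheng \cite{cc}, who studied the slack counterpart of \cite{cyy}. Their main theorem asserts that their algorithm solves this problem in $O(n^2\log n)$ time. Their argument follows the customary route: it places the flow allowances at job completion times, identifies these jobs by perturbation, and expands the cost separately for maintenance before, inside and after the window.

In this paper a single inequality replaces these three steps. Each instant of time is charged at one of three rates, and one choice of window charges every instant at the least of them. It is irrelevant whether the machine is then working, idle or under maintenance, so no cases arise. Deterioration is handled by exchanging two sums, without solving for the actual processing times. We obtain the time bound of \cite{cc} with no condition relating the four unit costs. The theorem of \cite{cc} cannot be proved word for word, because the algorithm printed there can return a suboptimal schedule. We prove it with two case boundaries moved by one position.

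Several ingredients are borrowed. The minimum of three terms goes back to \cite{lpt}. Trying every maintenance position and matching jobs with weights is the scheme of \cite{cyy,cc}. Writing a sum of times as the integral of a counting function is a standard device, familiar from Little's law. Our contribution is to use that integral to settle the window for every schedule at once.

Section~\ref{sec2} states the model. Section~\ref{sec3} determines the optimal window and removes idle time. Section~\ref{sec4} proves the theorem and then compares the algorithm with that of \cite{cc}. Section~\ref{sec5} contains the three-job instance, and Section~\ref{sec6} concludes.

\section{Model formulation}
\label{sec2}

Jobs $J_1,\dots,J_n$, available from time zero, are processed without preemption on one machine. Idle time is permitted. Job $J_j$ has normal processing time $a_j>0$ and actual processing time
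\[
p_j=a_j+bt,
\]
where $t$ is the age of the machine when the job starts. At most one maintenance activity is performed, immediately after some job. If it starts at time $s$, it lasts $\mu+\sigma s$, where $\mu>0$. The age is measured from time zero before the maintenance, and from the end of the maintenance afterwards. Both jobs and maintenance deteriorate, that is, $b,\sigma\ge0$.

The scheduler also chooses flow allowances $0\le q^{(1)}\le q^{(2)}$. These give $J_j$ the due-window $[d_j^{(1)},d_j^{(2)}]=[p_j+q^{(1)},p_j+q^{(2)}]$, of size $D=q^{(2)}-q^{(1)}$. If $J_j$ finishes at $C_j$, its earliness is $E_j=\max\{0,d_j^{(1)}-C_j\}$ and its tardiness is $T_j=\max\{0,C_j-d_j^{(2)}\}$. Given $\alpha,\beta,\gamma,\delta>0$, we minimize
\[
Z=\sum_{j=1}^n\bigl(\alpha E_j+\beta T_j+\gamma d_j^{(1)}+\delta D\bigr).
\]
We denote this problem by $1\mid SLK,\,p_j=a_j+bt,\,ma\mid Z$. Running times count arithmetic operations and comparisons.

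The subscript $[j]$ refers to the job in position $j$. Its starting time is $S_j$, and we put $S_0=0$. The maintenance follows position $i\in\{1,\dots,n\}$; the value $i=n$ amounts to omitting it. We call the sets of positions $\{1,\dots,i\}$ and $\{i+1,\dots,n\}$ \emph{blocks}, and write $h\prec j$ if $h<j$ and both lie in the same block. Empty sums are zero.

\section{Properties of an optimal solution}
\label{sec3}

For $r=0,\dots,n$, let
\begin{equation}
\label{eq:c}
c_r=\min\{\,n\gamma+\alpha r,\ \ n\delta,\ \ \beta(n-r)\,\}.
\end{equation}
Then $c_r\ge0$ and $c_n=0$. The three terms are respectively increasing, constant and decreasing in $r$. Hence, with ties resolved in favor of the earlier term, there are integers $-1\le k\le l<n$ such that the minimum is the first term for $r\le k$, the second for $k<r\le l$, and the third for $r>l$.

\begin{lemma}
\label{le1}
For any schedule, $Z$ is minimized by $q^{(1)}=S_{k+1}$ and $q^{(2)}=S_{l+1}$, and the minimum is
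\begin{equation}
\label{eq:F}
F=\gamma\sum_{j=1}^n p_{[j]}+\sum_{r=0}^{n-1}c_r\,(S_{r+1}-S_r).
\end{equation}
\end{lemma}

{\bf Proof:} Let $N(t)$ be the number of jobs started by time $t$. The earliness $E_{[j]}=\max\{0,q^{(1)}-S_j\}$ is the amount of time before $q^{(1)}$ during which the $j$th job has already started. The tardiness $T_{[j]}=\max\{0,S_j-q^{(2)}\}$ is the amount of time after $q^{(2)}$ during which it has not. Summing over the jobs gives
\begin{align*}
Z-\gamma\sum_{j=1}^n p_{[j]}
&=\int_0^{q^{(1)}}\bigl(n\gamma+\alpha N(t)\bigr)\,dt
+\int_{q^{(1)}}^{q^{(2)}}n\delta\,dt
+\int_{q^{(2)}}^{\infty}\beta\bigl(n-N(t)\bigr)\,dt\\
&\ge\int_0^\infty c_{N(t)}\,dt
=\sum_{r=0}^{n-1}c_r\,(S_{r+1}-S_r).
\end{align*}
For the stated allowances, the three intervals are those on which $N(t)\le k$, $k<N(t)\le l$ and $N(t)>l$, so equality holds. \hfill $\Box$

\begin{lemma}
\label{le2}
For a fixed job sequence and a fixed $i$, the schedule without idle time minimizes $F$.
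\end{lemma}

{\bf Proof:} The age of the machine at $S_j$ is at least $\sum_{h\prec j}p_{[h]}$, with equality if there is no idle time. By induction on $j$, deleting all idle time lengthens no job. It therefore neither delays nor lengthens the maintenance. So no gap $S_{r+1}-S_r$ grows, and all coefficients in \eqref{eq:F} are non-negative. \hfill $\Box$

\section{Optimal solution}
\label{sec4}

Fix $i$ and consider any job sequence without idle time. Then $S_1=0$, and for $1\le r<n$ the gap $S_{r+1}-S_r$ equals $p_{[r]}$, plus the maintenance duration $\mu+\sigma\sum_{j\le i}p_{[j]}$ if $r=i$. Since $c_n=0$, formula \eqref{eq:F} reads
\begin{equation}
\label{eq:omega}
F=\mu c_i+\sum_{j=1}^n\omega_jp_{[j]},\qquad
\omega_j=\gamma+c_j+\sigma c_i\,\mathbf 1_{\{j\le i\}}.
\end{equation}
Define positional weights, working backwards through each block, by
\begin{equation}
\label{eq:W}
W_j=\omega_j+b\sum_{h\succ j}W_h .
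\end{equation}
As $a_{[j]}=p_{[j]}-b\sum_{h\prec j}p_{[h]}$, exchanging the order of summation yields
\begin{equation}
\label{eq:lin}
\sum_{j=1}^nW_ja_{[j]}
=\sum_{j=1}^n\Bigl(W_j-b\sum_{h\succ j}W_h\Bigr)p_{[j]}
=F-\mu c_i .
\end{equation}
The weights depend on $i$ but not on the job sequence. This leads to the following algorithm.

{\bf Algorithm~1.}

Step 1. Compute $c_0,\dots,c_n$, $k$ and $l$ from \eqref{eq:c}. Sort the jobs by non-increasing $a_j$.

Step 2. For each $i=1,\dots,n$, compute the weights \eqref{eq:W}, assign the sorted jobs to the positions taken in non-decreasing order of $W_j$, and record $Z_i=\mu c_i+\sum_jW_ja_{[j]}$.

Step 3. Choose an $i$ with least $Z_i$. Return its schedule, without idle time, together with $q^{(1)}=S_{k+1}$ and $q^{(2)}=S_{l+1}$.

\begin{theorem}
\label{th1}
For all $\alpha,\beta,\gamma,\delta,\mu>0$ and $b,\sigma\ge0$, Algorithm~1 finds an optimal schedule and optimal allowances $0\le q^{(1)}\le q^{(2)}$ for $1\mid SLK,\,p_j=a_j+bt,\,ma\mid Z$ in $O(n^2\log n)$ time.
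\end{theorem}

{\bf Proof:} By Lemmas~\ref{le1} and~\ref{le2} and \eqref{eq:lin}, it suffices to minimize $\mu c_i+\sum_jW_ja_{[j]}$ over $i$ and the job sequence. For fixed $i$, Step~2 does so by the rearrangement argument of \cite{hlp}: if $W\le W'$ and $a\ge a'$, then $Wa+W'a'\le Wa'+W'a$. Thus the largest $a_j$ can be swapped into the position of least weight at no loss, and we continue with the remaining jobs. Step~3 minimizes over $i$.

For each $i$, a running sum evaluates \eqref{eq:W} in $O(n)$ time, and sorting the weights takes $O(n\log n)$ time. Steps~1 and~3 take $O(n\log n)$ time in total. \hfill $\Box$

This completes the proof of the main result. The next observation is a form of the V-shape property familiar in earliness--tardiness scheduling \cite{bs}.

\begin{corollary}
Under the assumptions of Theorem~\ref{th1}, Algorithm~1 can be implemented in $O(n^2)$ time.
\end{corollary}

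{\bf Proof:} Within a block, \eqref{eq:W} gives $\Delta_j:=W_{j+1}-W_j=c_{j+1}-c_j-bW_{j+1}$. The sequence $c_r$ is concave, being a minimum of affine functions. So for three consecutive positions of a block,
\[
(1+b)\Delta_{j+1}-\Delta_j=c_{j+2}-2c_{j+1}+c_j\le0 .
\]
Hence $\Delta_j\le0$ implies $\Delta_{j+1}\le0$, and the weights of each block form at most two monotone runs. Merging the at most four runs sorts the weights in $O(n)$ time for each $i$. \hfill $\Box$

{\bf Remark~1 (the algorithm of \cite{cc}).} That algorithm uses the indices $\lfloor n(\delta-\gamma)/\alpha\rfloor$ and $\lfloor n(\beta-\delta)/\beta\rfloor$. Its formulas presuppose that the first is non-negative and at most the second. Comparing adjacent terms of \eqref{eq:c} shows that they are then our $k$ and $l$. The sums $R_j=\sum_{h\succ j}W_h$ satisfy $R_{j-1}=\omega_j+(1+b)R_j$ within a block, so \eqref{eq:W} unfolds to
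\[
W_j=\omega_j+b\sum_{h\succ j}(1+b)^{h-j-1}\omega_h ,
\]
which is equation (15) of \cite{cc}. Equations (5)--(10) of \cite{cc} are our \eqref{eq:omega}, with one difference. They take the maintenance rate, our $c_i$, to be the first, second or third term of \eqref{eq:c} according as
\[
i<k,\qquad k\le i<l,\qquad i\ge l,
\]
whereas the correct ranges are
\[
i\le k,\qquad k<i\le l,\qquad i>l.
\]
The reason is that \cite{cc} uses the allowances $C_{[k]}$ and $C_{[l]}$. These differ from $S_{k+1}$ and $S_{l+1}$ when the maintenance directly follows position $k$ or $l$, respectively. With the ranges and allowances corrected, the algorithm of \cite{cc} is Algorithm~1.

{\bf Remark~2 (conventions on the allowances).} In \cite{cc} it is the window endpoints that are required to be non-negative. This changes nothing when $\gamma\le\delta\le\beta$, which holds in the setting of Remark~1. Indeed, the slope of $Z$ in $q^{(1)}$ is $n(\gamma-\delta)\le0$ for $q^{(1)}<0$, and its slope in $q^{(2)}$ is $n(\delta-\beta)\le0$ for $q^{(2)}<0$. So negative allowances can be raised to zero at no loss. Also, \cite{cc} writes $q^{(1)}<q^{(2)}$. Our solution satisfies this when $0\le k<l$. In general, strictness leaves the infimum of $Z$ unchanged by continuity, and we permit equality so that the infimum is attained.

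\section{Numerical example}
\label{sec5}

The following instance illustrates Algorithm~1 and shows that the correction in Remark~1 affects the answer.

{\bf Example~1.} Let $n=3$, $a_1=a_2=a_3=3$, $b=1$, $\mu=2$, $\sigma=1$ and $(\alpha,\beta,\gamma,\delta)=(2,6,1,2)$.

\textit{Solution:} Here $(c_0,c_1,c_2,c_3)=(3,5,6,0)$, $k=1$ and $l=2$. The jobs are identical, so the sequence is immaterial. Table~\ref{tbl1} lists the results of Step~2.

\begin{table}[!htb]
\centering
\caption{Weights and costs for each maintenance position in Example~1. The least cost in each column is underlined.}
\label{tbl1}
\begin{tabular}{cccccc}
\hline
$i$ & $(\omega_1,\omega_2,\omega_3)$ & $(W_1,W_2,W_3)$ & $\mu c_i$ & $Z_i$ & Cost by the formulas of \cite{cc}\\ \hline
1 & $(11,7,1)$ & $(11,8,1)$ & 10 & \underline{70} & 75\\
2 & $(12,13,1)$ & $(25,13,1)$ & 12 & 129 & 129\\
3 & $(6,7,1)$ & $(15,8,1)$ & 0 & 72 & \underline{72}\\
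\hline
\end{tabular}
\end{table}

The optimum has $i=1$. The jobs occupy $[0,3]$, $[8,11]$ and $[11,17]$, the maintenance occupies $[3,8]$, and the allowances are $q^{(1)}=8$ and $q^{(2)}=11$. The due-windows are $[11,14]$, $[11,14]$ and $[14,17]$. The first job is early by $8$ and the others are on time, so direct evaluation gives
\[
Z=2\cdot8+(11+11+14)+3\cdot2\cdot3=70 .
\]
At $i=k=1$, the algorithm printed in \cite{cc} takes $q^{(1)}=3$. It charges the five time units of maintenance at the rate $n\delta=6$ instead of $c_1=5$, and obtains $75$. It therefore returns the schedule without maintenance, which costs $72$ even with its best windows.

\section{Conclusion}
\label{sec6}

In the model of Section~\ref{sec2}, minimizing the cost rate at each instant determines the optimal slack due-windows of any schedule. One exchange of sums then reduces the problem to $n$ sortings. This proves the theorem of \cite{cc} in corrected form, and merging instead of sorting gives $O(n^2)$ time. Lemma~\ref{le1} uses nothing about how the processing times or the gaps between jobs arise, so it is also available for single machine models with setups or several maintenance activities. We leave open whether the present problem can be solved in subquadratic time.

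\end{document}
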